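# Exact Budget Exponents for Ontic State Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned representation may confuse two distant states and still support an estimate of either, because a third state lies between them. We ask how many prediction targets this can save. For state families with covering exponent $d$, Zhang et al. (2026) bound recovery error by twice the prediction error on $m$ targets, plus a sharp residual of order $m^{-1/(2d)}$. We replace two by an arbitrary multiplier $\lambda\ge2$ and determine the optimal exponent. It is $k/((k+1)d)$, where $k=\max\{1,\lfloor\lambda/2\rfloor-1\}$, and one fixed arc is extremal for every $\lambda$. For $\lambda\ge8$, this rate is polynomially better than any obtainable through query ambiguity. The proof rests on a selection theorem. For $N$ points in $\ell_\infty$, about $N^{1+1/k}$ coordinates bound the radius of every subset by $k+1$ times its observed diameter. Preserving distances gives the factor $2k-1$. We show that $k+1$ is optimal, without assuming the girth conjecture.

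## 1 Introduction

Prediction tests a learned state on a few responses, while recovery asks for all of them. A guarantee that connects the two has two costs. We must choose how many targets to predict, and we must accept some amplification of their error.

Zhang et al. (2026) study the first cost with the second held fixed. They model a state as its profile of responses to all queries, and they select one target set for all *encoders*. At amplification two, their target budget is quadratic in the number of representative states, and they prove that this is necessary.

> *How many targets do we save by accepting a larger multiple of the prediction error?*

One approach is to select targets that approximately preserve all distances between states. White and Zhang (2026) show that $N^{1+1/k}$ coordinates preserve the distances among $N$ points within a factor $2k-1$. A *decoder* needs less than this. It needs one admissible state close to everything the *encoder* has merged. We show that this weaker requirement has a different optimal exponent.

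We make three contributions:

1. *Radius selection.* We reduce the factor $2k-1$ to $k+1$ for the radii of all subsets at once, at a polylogarithmic cost in coordinates.
2. *Sharpness at every multiplier.* We prove lower bounds with matching exponents on a single state family.
3. *Separation from ambiguity.* We show that bounds through query ambiguity lose a power of the budget at every multiplier $\lambda\ge8$.

The table lists the exponent $\beta$ in a residual $m^{-\beta/d+o(1)}$.

| Multiplier $\lambda$ | $[2,6)$ | $[6,8)$ | $[8,10)$ | $[10,12)$ | $[12,14)$ |
|---|---|---|---|---|---|
| Guarantee of Zhang et al. | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Guarantee implied by White and Zhang | $1/2$ | $2/3$ | $2/3$ | $3/4$ | $3/4$ |
| Optimal value (Theorem 3.3) | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $5/6$ |

## 2 Transfer Residuals

### 2.1 Prediction and Recovery

We use the framework of Zhang et al. (2026). A *state family* $\mathcal F$ is a nonempty set of bounded real functions on a *query universe* $\mathcal U$. For $I\subseteq\mathcal U$, put $d_I(f,g)=\sup_{p\in I}|f(p)-g(p)|$, and write $\operatorname{diam}_I$ for diameter in $d_I$. The *inputs* $Q$ and *targets* $P$ are disjoint, nonempty, finite subsets of $\mathcal U$.

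**Definition 2.1 (Optimal Errors).** An *encoder* is a map $e:\mathbb R^Q\to\mathcal Z$. Its prediction and recovery errors are
$$\mathcal L^\star_{Q,P}(e)=\inf_{b:\mathcal Z\to\mathbb R^P}\ \sup_{f\in\mathcal F}d_P\big(b(e(f(Q))),f\big),\qquad \mathcal R^\star_Q(e)=\inf_{a:\mathcal Z\to\mathcal F}\ \sup_{f\in\mathcal F}d_{\mathcal U}\big(a(e(f(Q))),f\big).$$

Both infima are taken separately on each fiber $\Phi$ of $f\mapsto e(f(Q))$. Coordinatewise midpoints are optimal for prediction, so
$$\mathcal L^\star_{Q,P}(e)=\tfrac12\sup_\Phi\operatorname{diam}_P\Phi,\qquad \mathcal R^\star_Q(e)=\sup_\Phi\,\inf_{g\in\mathcal F}\,\sup_{f\in\Phi}d_{\mathcal U}(g,f).\tag{1}$$

The *query ambiguity* is $\omega_P(s)=\sup\{d_{\mathcal U}(f,g):f,g\in\mathcal F,\ d_P(f,g)\le s\}$. It gives the general recovery bound of Zhang et al., $\mathcal R^\star_Q(e)\le\omega_P(2\mathcal L^\star_{Q,P}(e))$.

### 2.2 Geometry and Budget

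**Assumption 2.2 (Low-Dimensional Observability).** The set $\mathcal U\setminus Q$ is nonempty, and there are $C\ge1$, $d>0$ and $\alpha\in(0,1]$ with two properties. For $0<\varepsilon\le1$, at most $C\varepsilon^{-d}$ closed $\varepsilon$-balls centered in $\mathcal F$ cover $\mathcal F$. Also $d_{\mathcal U\setminus Q}\ge\alpha\,d_{\mathcal U}$ on $\mathcal F$.

**Definition 2.3 (Residuals).** For a multiplier $\lambda\ge0$ and a budget $m$, put
$$\mathcal T^\lambda_m=\inf_{|P|\le m}\sup_e\big[\mathcal R^\star_Q(e)-\lambda\mathcal L^\star_{Q,P}(e)\big],\qquad \mathcal W^\lambda_m=\inf_{|P|\le m}\sup_e\big[\omega_P(2\mathcal L^\star_{Q,P}(e))-\lambda\mathcal L^\star_{Q,P}(e)\big].$$

Thus $\mathcal W^\lambda_m$ is the best bound on $\mathcal T^\lambda_m$ that ambiguity provides. Our upper bounds cover all *encoders*, and our lower bounds use only $1$-Lipschitz *encoders* into $\mathbb R^2$. The results therefore also apply to the Lipschitz class for which Zhang et al. define $\mathcal T^2_m$.

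## 3 Main Results

By (1), targets measure the diameter of a fiber, while recovery depends on its radius. The *encoder* is chosen after the targets, so we must compare these quantities on every subset of states.

### 3.1 Finite Case

Let $I$ be finite and nonempty, and let $V\subset\mathbb R^I$ be finite. For nonempty $S\subseteq V$, put $\operatorname{rad}S=\min_{x\in V}\max_{u\in S}d_I(x,u)$.

**Theorem 3.1 (Radius Selection).** For each integer $k\ge1$ there are constants $c_k,C_k>0$ such that the following hold.

(a) If $|V|\le N$ and $N\ge2$, some nonempty $P\subseteq I$ with $|P|\le C_kN^{1+1/k}(\log N)^k$ satisfies
$$\operatorname{rad}S\le(k+1)\operatorname{diam}_PS\qquad\text{for every nonempty }S\subseteq V.$$

(b) For every large $N$, there are $I$ and $V$ with $|V|\le N$ such that every $P$ with $|P|\le c_kN^{1+1/k}/\log N$ leaves a pair $S$ with $\operatorname{rad}S=1$ and $\operatorname{diam}_PS\le1/(k+2)$.

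For $k\le2$, both logarithmic factors can be omitted.

Part (b) shows that no factor below $k+2$ permits a smaller exponent. Applied to $k-1$, it shows that every factor below $k+1$ requires a larger exponent when $k\ge2$.

### 3.2 Low-Dimensional Case

Applying the selection theorem to a cover gives a recovery guarantee.

**Theorem 3.2 (Recovery Bound).** Under Assumption 2.2, fix $k\ge1$. For every large $m$ there is a target set with $|P|\le m$ such that every *encoder* satisfies
$$\boxed{\mathcal R^\star_Q(e)}\le\frac{2k+2}{\alpha}\,\mathcal L^\star_{Q,P}(e)+K\Big(\frac{(\log m)^k}{m}\Big)^{\frac{k}{(k+1)d}},$$
where $K$ depends only on $k,C,d,\alpha$. For $k\le2$, the logarithm can be omitted.

### 3.3 Sharpness on One Arc

The lower bounds hold on a family that depends on neither the budget nor the multiplier.

**Theorem 3.3 (Exact Exponents).** For every $d>1$, there are a countable universe, a singleton $Q$ with injective input map, and a family $\mathcal F$ homeomorphic to $[0,1]$ that satisfies Assumption 2.2 with $\alpha=1$ and has the following property. For every $\lambda\ge2$, put $k=\max\{1,\lfloor\lambda/2\rfloor-1\}$. Then, for all large $m$,
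$$c\,\Big(\frac1{m\log m}\Big)^{\frac{k}{(k+1)d}}\le\boxed{\mathcal T^\lambda_m}\le K\Big(\frac{(\log m)^k}{m}\Big)^{\frac{k}{(k+1)d}},$$
where $c,K>0$ depend only on $\lambda$ and $d$. For $2\le\lambda<8$, both logarithms can be omitted. For $\lambda<2$, the residual does not tend to zero.

The exponent is thus a step function of the multiplier. It is constant on $[2,6)$ and then improves at every even integer.

### 3.4 From Ambiguity to Recovery

From the third step onward, ambiguity no longer accounts for the recovery rate.

**Theorem 3.4 (Ambiguity Gap).** Take the family of Theorem 3.3 and $\lambda\ge8$. Put $r=\lfloor k/2\rfloor+2$ and $\kappa=2r-3-\lfloor r/2\rfloor$. Then $\kappa\le k-1$ and, for all large $m$,
$$\mathcal W^\lambda_m\ge c\,m^{-\frac{\kappa}{(\kappa+1)d}}.$$
In particular, $\mathcal W^\lambda_m/\mathcal T^\lambda_m$ grows at least as a positive power of $m$.

At $\lambda=8$, for example, a residual $\varepsilon$ requires at least order $\varepsilon^{-3d/2}$ targets through ambiguity. Recovery itself requires only $\varepsilon^{-4d/3+o(1)}$.

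## 4 Related Work

**Prediction and optimal recovery.** The framework and the case $\lambda=2$ of Theorem 3.3 are due to Zhang et al. (2026). We also borrow their idea of placing shrinking finite blocks along an arc, and their planar *encoder* that merges one pair. Comparing the radius and diameter of a consistency set is classical (Micchelli and Rivlin, 1977). These differ by at most a factor two, and here that factor changes the exponent.

**Coordinate selection.** White and Zhang (2026) give the closest earlier result. They preserve distances by a greedy selection whose witness graph has high girth. Conversely, they turn high-girth graphs into lower bounds, using distances after the deletion of one edge. Their exact exponent is therefore tied to the girth problem. We use their greedy argument for $k=2$ and their coordinates in Theorem 3.4. Our radius lower bound modifies those coordinates by deleting several edges at once, in order to exclude every possible center.

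**Spanners and covering.** Our upper bound follows the level-by-level cluster sampling of Baswana and Sen (2007), and it uses the weight doubling of online set cover (Alon et al., 2009). The new step is Lemma A.2, which detects a set of large radius with few coordinates. Bodwin and Lopez (2026) obtain tight bounds without the girth conjecture for a different problem, degree fault-tolerant spanners.

**Graphs with few paths.** The exponent $1+1/k$ governs graphs with few paths of length $k$ between any two vertices (Faudree and Simonovits, 1983; Conlon, 2019; Bukh and Tait, 2020). For even $k$ we also need girth above $k+2$, which those results do not supply. We start from congruence quotients of a matrix group. Their girth argument is in the tradition of Margulis (1982) and Lubotzky, Phillips and Sarnak (1988), and their size is comparable to that of the graphs of Lazebnik, Ustimenko and Woldar (1995). We add a walk count that holds for every pair of vertices, and then take a random lift (Amit and Linial, 2002).

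## 5 Conclusion

We determined how the target budget for state recovery depends on the permitted amplification of prediction error. A *decoder* may return a state outside the merged fiber, and this freedom reduces the budget by a power once the multiplier reaches eight. The exponents are exact for $\alpha=1$. A logarithmic gap remains for $\lambda\ge8$. Our selection procedure examines all subsets of a cover, so finding an efficient one is also open.

---

# Appendix

## A Selecting Targets

### A.1 Forests and Bundles

Fix $V\subset\mathbb R^I$ with $|V|\le N$, and let $k\ge2$. For all $x,y\in V$, fix a coordinate $p_{xy}$ attaining $d_I(x,y)$. After discarding the other coordinates, $|I|\le N^2$.

Put $w(S)=\operatorname{rad}S/(k+1)$. A coordinate $p$ *detects* $S$ if $\operatorname{diam}_{\{p\}}S\ge w(S)$. We must detect every $S$ with $w(S)>0$, and we consider only these sets.

A *link* is a triple $(v,u,w)$ with $v,u\in V$ and weight $w>0$. We allow $v=u$. A coordinate $p$ *cuts* the link if $|v(p)-u(p)|\ge w$. Put $\Lambda=\log_2(2N^2)$.

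**Definition A.1 (Forest).** A *forest of depth $i$* consists of sets $V_0=V$ and $V_1,\dots,V_i\subseteq V$, together with one level-$j$ link $(v,u,w)$, $v\in V_{j-1}$, for each $1\le j\le i$ and $u\in V_j$. Each coordinate may cut at most $\Lambda$ links of each level.

Following links backward from $v\in V_i$ gives its *branch* $y_0,\dots,y_i=v$, with *root* $y_0$. The roots of the forest are the roots of these branches. The forest *reaches $S$ through $v$* if $v\in S\cap V_i$ and all weights on its branch are at most $w(S)$.

**Lemma A.2 (Bundles).** Fix a forest of depth $i\le k-1$. There are sets $B(x,u)\subseteq I$, for $x,u\in V$, of size at most $(1+k^2\Lambda)^{k-1}$ with the following property. If the forest reaches $S$ through a point with root $x$, then for some $u\in S$, a coordinate in $B(x,u)$ detects $S$.

*Proof.* *Define the bundle.* For each link cut by $p$, take its endpoint and all the ancestors of that endpoint. Call the union $T(p)$, so that $|T(p)|\le k^2\Lambda$. Given $x$ and $u$, put
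$$Y_0=\{x\},\qquad Y_{b+1}=Y_b\cup\bigcup_{y\in Y_b}T(p_{yu}),\qquad B(x,u)=\{p_{yu}:y\in Y_i\}.$$
This gives the size bound.

*Choose the endpoint.* Let $y_0=x,\dots,y_i\in S$ be the branch reaching $S$, and put $w=w(S)$. Let $a$ be the least index for which some $u'\in S$ satisfies $d_I(y_a,u')\le kw$. It exists because $y_i\in S$. By the definition of the radius, some $u\in S$ satisfies $d_I(y_a,u)\ge(k+1)w$. The coordinate $p_{y_au}$ then differs by at least $w$ between $u$ and $u'$, so it detects $S$.

*Follow the branch.* Suppose no coordinate in $B(x,u)$ detects $S$. We show by induction that $y_b\in Y_b$ for $b\le a$.

Let $b<a$ and $y_b\in Y_b$. Then $p=p_{y_bu}$ belongs to the bundle, and minimality of $a$ gives $d_I(y_b,u)>kw$. The sequence $y_b,\dots,y_i,u$ has at most $k$ steps, so $p$ changes by more than $w$ on one of them. This is not the last step, since $y_i,u\in S$. Hence $p$ cuts a link of the branch at a level above $b$, and $y_{b+1}\in T(p)\subseteq Y_{b+1}$.

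It follows that $p_{y_au}\in B(x,u)$, a contradiction. ∎

### A.2 Finite Case

We extend the forest by one level at a time and reduce the number of roots. Put $D=\lceil2N^{1/k}\ln(2N)\rceil$.

**Lemma A.3 (Extension).** A forest of depth $i\le k-1$ with $n$ roots extends to a forest of depth $i+1$ with at most $nN^{-1/k}$ roots. There is a set $P_i$ of $O_k(N^{1+1/k}(\log N)^k)$ coordinates such that every set reached by the old forest is detected by $P_i$ or reached by the new forest. If $n<D$, then $V_{i+1}$ is empty.

*Proof.* *Scan the sets.* Give each coordinate mass $N^{-2}$. Scan the reached sets in nondecreasing order of $w(S)$. For each set $S$, choose a point $v$ through which it is reached, with root $x$, and take $u\in S$ from Lemma A.2. Apply the first of these rules that fits.

1. If $D$ roots have already proposed to $u$, *defer* $S$.
2. If $x$ has already proposed to $u$, do nothing.
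3. If the coordinates cutting $(v,u,w(S))$ have total mass at least $1$, *mark* this link.
4. Otherwise $x$ *proposes* this link to $u$. Add $B(x,u)$ to $P_i$, and double the mass of every coordinate cutting the link.

There are at most $DN$ proposals. Each adds less than $1$ to the total mass, so the final total $Z$ is at most $1+DN$. A mass is doubled only while it is below $1$. Hence each coordinate cuts at most $\Lambda$ proposed links.

*Detect the sets that are not deferred.* Under rules 2 and 4, the bundle $B(x,u)\subseteq P_i$ detects $S$.

For rule 3, keep the heaviest marked link for each ordered pair $(v,u)$. There are at most $N^2$ such links, and each is cut by coordinates of final mass at least $1$. Sample $\lceil Z\ln(2N^2)\rceil$ coordinates independently, in proportion to their final mass. Each kept link is left uncut with probability at most $1/(2N^2)$, so some sample cuts all of them. Add this sample to $P_i$. It detects every set treated by rule 3. Altogether,
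$$|P_i|\le DN(1+k^2\Lambda)^{k-1}+\lceil(1+DN)\ln(2N^2)\rceil=O_k\big(N^{1+1/k}(\log N)^k\big).$$

*Build the next level.* Let $V_{i+1}$ consist of the points that received $D$ proposals. The proposals to one point come from distinct roots, so $V_{i+1}$ is empty if $n<D$.

Otherwise sample $\lceil(n/D)\ln(2N)\rceil\le nN^{-1/k}$ roots uniformly and independently. A given point of $V_{i+1}$ has no sampled proposer with probability at most $1/(2N)$. Fix a sample for which every such point has one, and give each point a link proposed by a sampled root. This defines a forest whose roots all lie in the sample.

Suppose $S$ was deferred at $u$. All proposals to $u$ came earlier in the scan. So the new link of $u$, and the branch before it, have weights at most $w(S)$. The new forest therefore reaches $S$ through $u$. ∎

*Proof of Theorem 3.1(a).* For $k\ge2$, start from the forest of depth zero, which reaches every set, and apply Lemma A.3 $k$ times. At depth $k-1$ there are at most $N^{1/k}<D$ roots, so the last forest reaches nothing. Hence $P_0\cup\dots\cup P_{k-1}$ detects every set.

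*Remove the logarithm for $k\le2$.* We use $\operatorname{rad}S\le\operatorname{diam}_IS$. For $k=1$, take all the coordinates $p_{xy}$.

For $k=2$, follow White and Zhang (2026). Scan the pairs by nonincreasing distance, and add $p_{xy}$ whenever $d_P(x,y)<d_I(x,y)/3$. The chosen pairs contain no four-cycle. Indeed, the coordinate of its earliest edge $xy$ would change by less than $d_I(x,y)/3$ along each of the other three edges. A graph without four-cycles has $O(N^{3/2})$ edges, and at the end $d_I\le3d_P$. ∎

### A.3 Low-Dimensional Case

*Proof of Theorem 3.2.* *Select the targets.* Choose the largest $N$ for which the budget in Theorem 3.1(a) is at most $m$. Then $N$ has order $(m/(\log m)^k)^{k/(k+1)}$, without the logarithm if $k\le2$. Put $\varepsilon=(C/N)^{1/d}$, which is at most $1$ for large $m$.

Take an $\varepsilon$-cover $V\subseteq\mathcal F$ with $|V|\le N$. Observability gives a nonempty finite $I\subseteq\mathcal U\setminus Q$ with $d_I\ge\alpha d_{\mathcal U}-\varepsilon$ on $V$. Apply Theorem 3.1(a) to the restrictions of $V$ to $I$, and obtain $P$.

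*Decode a fiber.* Let $\Phi$ be a fiber of $e$, and let $S$ consist of the points of $V$ within $\varepsilon$ of some member of $\Phi$. By (1), $\operatorname{diam}_PS\le2\mathcal L^\star_{Q,P}(e)+2\varepsilon$. A center $x\in V$ for $S$ therefore satisfies, for every $f\in\Phi$,
$$d_{\mathcal U}(x,f)\le\frac{(k+1)(2\mathcal L^\star_{Q,P}(e)+2\varepsilon)+\varepsilon}{\alpha}+\varepsilon\le\frac{2k+2}{\alpha}\mathcal L^\star_{Q,P}(e)+\frac{2k+4}{\alpha}\varepsilon.$$
Now apply (1). ∎

## B Graphs with Few Short Walks

For even $k$, the lower bound needs graphs of high girth in which no pair of vertices is joined by many more walks than the average pair. Notation in this section is local.

**Proposition B.1 (Uniform Walk Count).** Fix $r\ge3$ and put $\nu=\lfloor r/2\rfloor$. For every large prime $q$, there is a $q$-regular bipartite graph $\Gamma_r(q)$ with $q^{2r-3-\nu}$ vertices on each side and girth at least $2r$. Any two of its vertices are joined by $O_r(q^{\nu-1})$ non-backtracking walks of length at most $2r-4$.

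### B.1 Words

Put $k=2r-4$ and $\chi=r-2\nu\in\{0,1\}$. Take $\sigma=0$ if $r$ is odd, and either $\sigma=1$ or $\sigma=-1$ if $r$ is even. Over a field, define the *letters*
$$\mathsf u(a)=\begin{pmatrix}1&at^{1-\sigma}\\0&1\end{pmatrix},\qquad \mathsf l(a)=\begin{pmatrix}1&0\\at^{1+\sigma}&1\end{pmatrix}.$$
Every product of letters has the following *pattern*. Its diagonal entries are even polynomials with constant term $1$. Its upper and lower entries are even polynomials multiplied by $t^{1-\sigma}$ and $t^{1+\sigma}$ respectively, so both have parity $\chi$.

A *reduced word* is an alternating product of letters with nonzero parameters.

**Lemma B.2 (Traces).** A reduced word of even length $n\ge2$ has trace of degree $n$. No nonempty reduced word both has trace $2$ and is congruent to the identity $\mathbf 1$ modulo $t^3$. In particular, distinct reduced words have distinct products.

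*Proof.* Write each letter as $\mathbf 1$ plus a nilpotent matrix, and expand. Only alternating subwords contribute. A subword of length $n$ gives a diagonal monomial of degree $n$ if $n$ is even. If $n$ is odd, it gives an upper or lower monomial of degree $n-\sigma$ or $n+\sigma$ respectively. This proves the first claim.

Cyclic reduction conjugates a nonempty reduced word to a single nontrivial letter or to a nonempty reduced word of even length. Trace $2$ excludes the second case. In the first case, the word is not congruent to $\mathbf 1$ modulo $t^3$. ∎

Let $\Omega$ be the set of tuples $a=(a_0,\dots,a_k)$ with $a_1\cdots a_{k-1}\ne0$, and put
$$M(a)=\mathsf u(a_0)\,\mathsf l(a_1)\cdots\mathsf l(a_{k-1})\,\mathsf u(a_k).$$
This map is injective on $\Omega$. The same expansion gives
$$\deg M_{11},\ \deg M_{22}\le k,\qquad \deg M_{12}\le k+1-\sigma,\qquad \deg M_{21}=k-1+\sigma.\tag{2}$$

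### B.2 Fiber Dimension

We now work over $\mathbb C$. Let $\Pi(n)$ be the span of the monomials $t^n,t^{n-2},\dots$ with nonnegative exponents.

**Lemma B.3 (Shift).** Suppose $f\,\Pi(n)\subseteq\Pi(n')$ modulo $t^s$, where $n'+2<s$. Put $\eta=n\bmod2$. Then $t^\eta f$ is congruent modulo $t^s$ to an element of $\Pi(n')$ of degree at most $n'-n+\eta$, possibly zero.

*Proof.* Write $t^\eta f\equiv g\in\Pi(n')$. Suppose $\deg g=n'-2l$ with $2l<n-\eta$. Then $t^{\eta+2l+2}\in\Pi(n)$, so $t^{2l+2}g$ is congruent to an element of $\Pi(n')$. But its degree is $n'+2<s$. ∎

**Lemma B.4 (Fiber Dimension).** Every fiber of $a\mapsto M(a)\bmod t^r$ on $\Omega$ has dimension at most $\nu-1$.

*Proof.* *Pass to infinity.* Fix a point of the fiber, with matrix $M^0=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. Let $Z$ be the set of differences $M(a)-M^0$ over the fiber. It is constructible and has the dimension of the fiber.

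The *asymptotic cone* of a nonempty constructible set consists of the limits of $s_nz_n$, with $z_n$ in the set and scalars $s_n\to0$. It is the cone over the points at infinity of the projective closure, so it has the same dimension as the set.

The set $Z$ lies in the linear space $\mathcal X$ of matrices that are divisible by $t^r$, have even diagonal entries and off-diagonal entries of parity $\chi$, and have degrees at most those in (2). In $\mathcal X$, each diagonal entry has $\nu-1$ free coefficients. The entry $X_{21}$ has at most $\nu-1$, and $X_{12}$ has at most $\nu$. Put
$$\beta(X)=\operatorname{tr}\big((M^0)^{-1}X\big)=DX_{11}+AX_{22}-CX_{12}-BX_{21}.$$
For $X\in Z$, the identity $\det(M^0+X)=1$ reads $\beta(X)=-\det X$, and the right side is divisible by $t^{2r}$. So the asymptotic cone of $Z$ lies in
$$\mathcal K=\{X\in\mathcal X:\ \det X=0,\ \ \beta(X)\equiv0\bmod t^{2r}\}.$$
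We first show that the part of $\mathcal K$ with no zero entry has dimension at most $\nu-1$.

*Factor the matrix.* Write such an $X$ as
$$X=\mu\begin{pmatrix}v_1\\v_2\end{pmatrix}\begin{pmatrix}-w_2&w_1\end{pmatrix},$$
where $v$ and $w$ each have coprime polynomial entries and $v_2,w_2$ are monic. Then $\beta(X)=\mu\det(M^0w,v)$. The ratios $v_1/v_2$ and $w_1/w_2$ have parity $\chi$. Hence each of the five polynomials is even or odd, and $v_1v_2$ and $w_1w_2$ have parity $\chi$.

There are finitely many choices for their degrees and for the order of vanishing of $\mu$ at $0$. Fix one, and write
$$\operatorname{ord}\mu=r+\delta,\qquad\deg v_1v_2=\chi+2(i-1),\qquad\deg w_1w_2=\chi+2(j-1),$$
with $0\le\delta<r$ and $i,j\ge1$. Since $\deg X_{11}X_{22}\le2k$, the number $n_\mu$ of free coefficients of $\mu$ satisfies
$$1\le n_\mu\le\nu-\tfrac12(i+j+\delta).\tag{3}$$
The pair $(v,w)$ lies in the locally closed variety $Y$ given by these normalizations and by
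$$\det(M^0w,v)\equiv0\bmod t^{r-\delta}.$$
Suppose, for a contradiction, that a component $Y'$ of $Y$ satisfies $n_\mu+\dim Y'\ge\nu$.

*Bound the tangent space.* At a point of $Y'$, neither $v$ nor $M^0w$ vanishes at $t=0$. Thus $M^0w\equiv\theta v$ for a unit $\theta$ modulo $t^{r-\delta}$. Linearizing the congruence and using $\det M^0=1$ gives
$$\det(w,\dot w)\equiv\theta^2\det(v,\dot v)\bmod t^{r-\delta}.\tag{4}$$
The map $\dot v\mapsto\det(v,\dot v)$ is injective, because $v_1,v_2$ are coprime and $\deg\dot v_2<\deg v_2$. Its values lie in $\Pi(\deg v_1v_2)$, which has dimension $i$. The same holds for $w$, with $j$ in place of $i$.

Let $\rho$ be the dimension of $\theta^2\Pi(\deg v_1v_2)+\Pi(\deg w_1w_2)$ modulo $t^{r-\delta}$. Then
$$\dim Y'\le i+j-\rho,\qquad \rho\ge\min\{\max(i,j),\ \nu-\delta/2\}.$$
By (3), $\dim Y'\ge(i+j+\delta)/2$, and so $\rho\le(i+j-\delta)/2<\nu-\delta/2$. It follows that $\rho\ge\max(i,j)$. Therefore, at every point of $Y'$,
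$$\delta=0,\qquad i=j=\rho=\dim Y'\le\nu-1,$$
and the upper bound in (3) is an equality.

*Exclude the equality case.* Equality in (3) forces all four entries of $X$ to have their maximal degrees. Hence $\deg v_1-\deg v_2=\deg w_1-\deg w_2=1-\sigma$. Since $i=j$, the vectors $v$ and $w$ have the same degrees $n_1,n_2$. These are at most $2\nu-3$, and by coprimality at most one of them is odd. Both vectors lie in $\mathcal V=\Pi(n_1)\times\Pi(n_2)$, which has dimension $i+1$.

Since $\rho=i$, multiplication by $\theta^2$ preserves $\Pi(n_1+n_2)$ modulo $t^r$. By Lemma B.3, $\theta^2$ is constant modulo $t^{2\nu}$, and hence so is $\theta$. Thus $(M^0)^{-1}v\in\mathcal V$ modulo $t^{2\nu}$, for every $(v,w)\in Y'$.

By (4), $\dot v=0$ implies $\dot w=0$. So the projection of $Y'$ to $v$ has finite fibers. Its image is therefore dense in the $i$-dimensional affine hyperplane of $\mathcal V$ on which $v_2$ is monic of degree $n_2$, and this image spans $\mathcal V$. We conclude that $(M^0)^{-1}\mathcal V\subseteq\mathcal V$ modulo $t^{2\nu}$.

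Apply Lemma B.3 to each entry of $(M^0)^{-1}$, and use the pattern of $M^0$. With $\eta_l=n_l\bmod2$, we obtain a scalar $b$ such that
$$A\equiv D\equiv1\bmod t^{2\nu},\qquad B\equiv bt^{1-\sigma}\bmod t^{2\nu-\eta_2},\qquad C\equiv0\bmod t^{2\nu-\eta_1}.$$
Put $M'=\mathsf u(-b)M^0$, which again has the form $M(a)$ with $a\in\Omega$. The polynomial
$$2-\operatorname{tr}M'=\det\big(M^0-\mathsf u(b)\big)$$
is divisible by $t^{4\nu-1}$ and has degree at most $k<4\nu-1$. So $\operatorname{tr}M'=2$. Also $M'\equiv\mathbf 1\bmod t^3$, since $\nu\ge i+1\ge2$. This contradicts Lemma B.2.

*Treat zero entries.* If $X\in\mathcal K$ has a zero entry, then one diagonal and one off-diagonal entry vanish. Since $A$ and $D$ are units modulo $t^{2r}$, the congruence for $\beta$ determines the remaining diagonal entry from the remaining off-diagonal entry.

Each resulting linear space has dimension at most $\nu-1$, unless the remaining off-diagonal entry is $X_{12}$ and it ranges over all of $t^r\Pi(2\nu-2)$. In that case $X_{12}C/D$, or $X_{12}C/A$, has no $t^{2r-2}$ term for any such $X_{12}$, because diagonal entries have degree at most $2r-4$. This forces $t^r\mid C$. So if $t^r\nmid C$, then $\dim Z\le\dim\mathcal K\le\nu-1$.

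*Treat the case $t^r\mid C$.* Let $\pi$ delete the entry $X_{12}$. It is injective on $Z$, because $\det M=1$ and $M_{21}\ne0$. The preceding steps give $\dim\pi(\mathcal K)\le\nu-1$, since an exceptional linear space retains only one diagonal entry.

Consider a limit $X^\infty=\lim s_n\pi(X_n)$, with $X_n\in Z$ and $s_n\to0$. If $s_n(X_n)_{12}$ has a bounded subsequence, then $X^\infty\in\pi(\mathcal K)$. Otherwise put $M=M^0+X_n$. The product
$$(s_nM_{12})(s_nM_{21})=s_n^2(M_{11}M_{22}-1)$$
stays bounded, while its first factor tends to infinity in norm. The degrees are bounded, so the second factor tends to zero, and $X^\infty_{21}=0$. Since $t^{2r}\mid CX_{12}$, we also have $DX^\infty_{11}+AX^\infty_{22}\equiv0\bmod t^{2r}$. These conditions define a space of dimension at most $\nu-1$.

The asymptotic cone of $\pi(Z)$ thus has dimension at most $\nu-1$, and so does $Z$. ∎

### B.3 The Graph

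*Proof of Proposition B.1.* *Construct the graph.* Let $G$ be the group of matrices in $SL_2(\mathbb F_q[t]/t^r)$ that have the pattern of Section B.1. The entries $M_{11},M_{12},M_{21}$ determine $M_{22}$, and counting their coefficients gives $|G|=q^{2r-2-\nu}$.

Let $\mathsf U$ and $\mathsf L$ be the two subgroups of letters. They have order $q$ and intersect trivially. For each $g\in G$, join the cosets $g\mathsf U$ and $g\mathsf L$ by an edge. This gives a simple $q$-regular bipartite graph of the stated size.

*Bound the girth.* A cycle of length $n$ gives a reduced word $M\equiv\mathbf 1\bmod t^r$ of even length $n$. The polynomial $2-\operatorname{tr}M=\det(M-\mathbf 1)$ has degree $n$ and is divisible by $t^{2r}$. Hence $n\ge2r$.

*Count the walks.* The non-backtracking walks of length $k$ from $\mathsf U$ to $g\mathsf U$ correspond to the tuples $a\in\Omega(\mathbb F_q)$ with $M(a)\equiv g$.

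The map $M\bmod t^r$ is defined over $\mathbb Z$, and fiber dimension is constructible by Chevalley's theorem. So Lemma B.4 also holds in every sufficiently large characteristic. A variety of dimension at most $\nu-1$, defined by boundedly many equations of bounded degree in boundedly many variables, has $O(q^{\nu-1})$ points over $\mathbb F_q$ (Lang and Weil, 1954). This gives the count for walks starting at $\mathsf U$.

Left translation covers that whole side of the graph. Exchanging the two basis vectors, which replaces $\sigma$ by $-\sigma$, covers the other side.

For walks of length $j<k$ ending at a vertex $y$, fix two non-backtracking walks of length $k-j$ from $y$ with different first edges. Each walk extends without backtracking along at least one of them. So the count is at most twice the bound for length $k$. ∎

## C Budget Sharpness

We construct finite blocks in which no edge has a good center, and then place all the blocks on one arc.

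### C.1 Finite Blocks

**Lemma C.1 (Small Cuts).** Fix $k\ge1$. For every large prime $q$, there is a bipartite graph $H$ with $2q^k$ vertices and $q^{k+1}$ edges that has the following properties. For any distinct vertices $x,y$, a set $F_{xy}$ of $O_k(\log q)$ edges meets every $x$–$y$ path of length at most $k$. If $k$ is even, the girth is at least $k+4$. If $k\le2$, then $|F_{xy}|=O(1)$.

*Proof.* *Choose the base.* For odd $k$, take $K_{q,q}$ and $h=q^{k-1}$. For even $k$, take $\Gamma_r(q)$ with $r=k/2+2$, and $h=q^{\lfloor r/2\rfloor-1}$. In both cases the base is $q$-regular and has $2q^k/h$ vertices. Any two vertices are joined by at most $Kh$ non-backtracking walks of length at most $k$, where $K$ depends only on $k$. If $k\le2$, then $h=1$ and the base itself suffices.

*Lift it.* Replace each vertex by $h$ copies, and each edge by an independent uniform perfect matching between the copies of its ends. Paths and cycles project to non-backtracking walks, so the girth does not decrease.

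Two given lifted vertices have at most $Kh\cdot h^{j-1}$ candidate paths of length $j\le k$. Any $n$ distinct candidate edges are all present with probability at most $(3/h)^n$, because $h!/(h-l)!\ge(h/3)^l$ for $l\le h$.

We now use the disjointness bound of Erdős and Tetali (1990). The expected number of families of $b$ edge-disjoint paths of length at most $k$ between the two vertices is at most $(kK3^k)^b/b!$. For $b=\lceil\log q\rceil$, this is $o(q^{-2k})$. So in some lift no pair has such a family. Let $F_{xy}$ be the edge set of a maximal edge-disjoint family of these paths. ∎

A *block* with *gap* $\gamma\in(0,1]$ and *load* $b$ is a finite graph together with finitely many functions from its vertices to $[0,1]$. Each function may change by more than $\gamma$ on at most $b$ edges. If there are more than $mb$ edges, then any $m$ of the functions leave some edge on which all of them change by at most $\gamma$. We say that they *miss* this edge.

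**Lemma C.2 (Radius Blocks).** The graph of Lemma C.1 carries a block with gap $1/(k+2)$ and load $\max|F_{xy}|$ that has the following property. For every vertex $x$ and edge $uv$, some function differs by $1$ between $x$ and one of $u,v$.

*Proof.* For $x\ne y$, put
$$\varphi_{xy}(z)=\min\Big\{1,\frac{\operatorname{dist}_{H-F_{xy}}(x,z)}{k+2}\Big\}.$$
This changes by at most $1/(k+2)$ on every edge outside $F_{xy}$.

Since $H$ is bipartite, we can name the endpoints so that every $x$–$u$ walk has the parity of $k$. If $x\ne u$, then $H-F_{xu}$ has no $x$–$u$ path of length at most $k+1$, and $\varphi_{xu}(u)=1$. If $x=u$, then $k$ is even. The set $F_{uv}$ contains the edge $uv$, and the girth gives $\varphi_{uv}(v)=1$. In both cases the function vanishes at $x$. ∎

*Proof of Theorem 3.1(b).* By Bertrand's postulate, choose a prime $q$ of order $N^{1/k}$ with $2q^k\le N$. Represent each vertex of the radius block by its vector of function values. Every edge has radius $1$. Any $c_kN^{1+1/k}/\log N$ coordinates miss an edge, and the logarithm is unnecessary for $k\le2$. ∎

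For Theorem 3.4 we also need the *distance blocks* of White and Zhang (2026). On $\Gamma_r(q)$, give each edge $uv$ the function
$$z\mapsto\min\{1,\operatorname{dist}_{\Gamma_r(q)-uv}(u,z)/(2r-1)\}.$$
This block has gap $1/(2r-1)$ and load $1$. By the girth, the function of an edge differs by $1$ between its endpoints.

### C.2 One Arc

List the block types by $a=1,2,\dots$, with one radius type for each $k\ge1$ and one distance type for each $r\ge3$. For each type and each sufficiently large $i$, take the block with the largest prime $q$ that gives at most $2^i$ vertices. Assign it the *scale* $2^{-(a+i)/d}$.

Enumerate all these blocks by nonincreasing scale. Block $j$ has vertex set $V_j$, gap $\gamma_j$ and scale $s_j$.

**Lemma C.3 (Arc).** For $d>1$, there is a family with the geometric properties in Theorem 3.3 that contains a state $f_x$ for each vertex $x$ of each block. Moreover:

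(i) If $|P|\le m$ and block $j$ has more than $m$ times its load in edges, then some edge $uv$ satisfies $d_P(f_u,f_v)\le\gamma_js_j$.

(ii) Every edge $uv$ of block $j$ satisfies $d_{\mathcal U}(f_u,f_v)=s_j$.

(iii) In a radius block, every edge $uv$ and every $g\in\mathcal F$ satisfy $\max\{d_{\mathcal U}(g,f_u),d_{\mathcal U}(g,f_v)\}\ge s_j$.

*Proof.* *Construct the family.* Choose $\ell_j>0$ with $\sum_{j'\ge j}\ell_{j'}\le\gamma_js_j$. Divide $[0,T)$, where $T=\sum_j\ell_j$, into consecutive intervals of lengths $\ell_j$.

There is one state for each time $\tau\in[0,T]$. The single input query returns $\tau$, and so does one query outside $Q$. Each block contributes one query for each of its functions and one *height* query. These return zero outside the block's interval.

For $x\in V_j$, let $z_x$ be $s_j$ times its vector of function values. During interval $j$, the function and height responses of the block follow the polygonal path
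$$(0,0)\to(z_x,0)\to(z_x,s_j)\to(z_x,0)\to(0,0)$$
once for each $x\in V_j$. Let $f_x$ be the state at $(z_x,s_j)$.

*Check the geometry.* All states from interval $j$ onward lie within $s_j$ of the final state. So the parametrization is continuous, and the input query makes it injective. The family is therefore an arc. The duplicate of the input query gives $\alpha=1$.

The curve over interval $j$ has length at most $5|V_j|s_j$. One ball of radius $\varepsilon$ covers all blocks with $s_j\le\varepsilon$. Hence the covering number is at most
$$1+\frac5\varepsilon\sum_{a\ge1}2^{-a}\sum_{i:\,2^{a+i}<\varepsilon^{-d}}2^{(a+i)(1-1/d)}\le\Big(1+\frac5{1-2^{1/d-1}}\Big)\varepsilon^{-d}.$$

*Check the distances.* Two vertex states of block $j$ have equal heights and agree on all other blocks. Their times differ by at most $\gamma_js_j$. An edge missed by the function queries in $P$ therefore gives (i). In both kinds of block, some function differs by $1$ across any given edge, which gives (ii).

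For (iii), either $g$ has height zero in block $j$, or its function responses in that block equal some $z_x$. The height query settles the first case, and Lemma C.2 settles the second. ∎

### C.3 The Residuals

Given an edge $uv$, we use the loop *encoder* of Zhang et al. (2026). As the input increases, it moves at unit speed along a line in the plane. Between the times of $f_u$ and $f_v$ it travels once around a tangent circle, and then it continues along the line. This map $e_{uv}$ is $1$-Lipschitz, and its only nontrivial fiber is $\{f_u,f_v\}$. By (1),
$$\mathcal L^\star_{Q,P}(e_{uv})=\tfrac12d_P(f_u,f_v).$$

*Proof of Theorem 3.3.* *Upper bound.* For $\lambda\ge4$ we have $\lambda\ge2k+2$, so Theorem 3.2 applies. For $2\le\lambda<4$, use the bound of Zhang et al., $\mathcal T^2_m\le3(C^2/(2m))^{1/(2d)}$, which holds for $\alpha=1$ and $m\ge C^2/2$.

*Lower bound.* By Bertrand's postulate, the radius block with parameters $k$ and $i$ has $\Omega_k(2^{i(1+1/k)})$ edges. Its load is $O_k(i)$. So for large $m$, some such block satisfies the hypothesis of Lemma C.3(i) with $2^i=O_k((m\log m)^{k/(k+1)})$. Its scale is
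$$s\ge c\,(m\log m)^{-k/((k+1)d)}.$$
For $k\le2$ the load is bounded, and the logarithm disappears.

Given any $P$ with $|P|\le m$, take the edge from Lemma C.3(i). By (iii),
$$\mathcal R^\star_Q(e_{uv})-\lambda\mathcal L^\star_{Q,P}(e_{uv})\ge s\Big(1-\frac{\lambda}{2k+4}\Big).$$
The last factor is positive, since $\lambda<2k+4$.

*Multipliers below two.* Fix one edge of one radius block, with scale $s$. By (ii) and (iii), its *encoder* has residual at least $s(1-\lambda/2)$ for every target set. ∎

*Proof of Theorem 3.4.* Here $k\ge3$. If $k=3$, then $\kappa=2$. If $k\ge4$, then $r\ge4$ and $\kappa\le2r-5\le k-1$. In both cases $2r-1\ge k+2>\lambda/2$.

The distance block on $\Gamma_r(q)$ has $2q^\kappa$ vertices, $q^{\kappa+1}$ edges and load $1$. So one such block has more than $m$ edges and scale $s\ge c\,m^{-\kappa/((\kappa+1)d)}$.

Given $P$, take the edge from Lemma C.3(i). The pair $f_u,f_v$ has target distance $2\mathcal L^\star_{Q,P}(e_{uv})$ and full distance $s$. Therefore
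$$\omega_P\big(2\mathcal L^\star_{Q,P}(e_{uv})\big)-\lambda\mathcal L^\star_{Q,P}(e_{uv})\ge s\Big(1-\frac{\lambda}{2(2r-1)}\Big).$$
This proves the lower bound. Comparing it with Theorem 3.3 gives the polynomial gap. ∎
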